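# Asymptotically uniformly best estimators of ordered exponential scale parameters under linex loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the $i$-th of $k$ ordered exponential scale parameters under the linex loss with shape $p\ge -n_i$, where $n_i$ is the $i$-th sample size. Many estimators improve upon the best equivariant estimator, and we ask whether there is a best improvement. We find an explicit function $\Psi$ such that no estimator, at any parameter point, has risk below $\Psi$ by more than a term logarithmic in its maximum risk. We then construct one minimax estimator whose risk is everywhere at most $\Psi+C(1+\Psi^{1/3})$. The constant $C$ does not depend on $k$, $p$ or the sample sizes, and the exponent $1/3$ cannot be lowered. Among estimators with at most twice the minimax risk, an asymptotically uniformly best one exists if and only if $p^2/n_i\to\infty$. The risk bounds are extended to unknown location parameters.

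**Keywords:** Decision theory; Linex loss; Minimaxity; Order restriction; Uniformly minimum risk; Water-filling.

## 1. Introduction

A system under development is tested and modified in stages, and its mean life is expected to grow from each stage to the next. Overstating that mean life can be far more costly than understating it. One therefore wants to know how much the other stages can contribute to the estimate for a given stage under an asymmetric loss, and how they should be combined. General accounts of order restricted estimation are given by Barlow et al. (1972) and van Eeden (2006).

Suppose that independent samples of sizes $n_1,\dots,n_k$ are drawn from the densities
$$\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\},\qquad x>\mu_j,\quad j=1,\dots,k,$$
where $\sigma\in\Theta=\{0<\sigma_1\le\dots\le\sigma_k\}$. We estimate a fixed component $\sigma_i$ under the scale invariant form of the linex loss (Zellner, 1986),
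$$\lambda\big(p(\delta/\sigma_i-1)\big),\qquad \lambda(x)=e^x-1-x,\quad p\ne0. \tag{1.1}$$

Improvements upon the usual estimators of ordered exponential or gamma scales were obtained by Kushary and Cohen (1989), Kaur and Singh (1991), Vijayasree et al. (1995) and Misra et al. (2002). General losses are treated by Kubokawa and Saleh (1994), Garg and Misra (2021) and Mondal (2026). Our starting point is Kayal and Patra (2023), who applied the truncation method of Brewster and Zidek (1974) to $k$ populations under (1.1) and compared the resulting estimators by simulation. Such dominance results do not say how far the risk can be reduced, or which improvement to use. Minimaxity does not decide the matter, because restrictions of this kind leave the minimax risk unchanged (Marchand and Strawderman, 2012).

We show that both questions have a definite answer when the asymmetry of the loss is large compared with the sampling error. Take $p>0$ and known locations. Put $m_j=n_j$ for $j\neq i$, $m_i=n_i+1$ and $\rho_j=\sigma_j/\sigma_i$, and define
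$$\Psi(\sigma)=p-\sum_{j\le i}m_j(\rho_j-t)_+,\qquad\text{where}\quad \sum_{j\le i}m_j\big(\log(\rho_j/t)\big)_+=p .$$
Every estimator $\delta$ with maximum risk $K$ satisfies
$$R(\delta,\sigma)\ge\Psi(\sigma)-1-\log(2K+2)\qquad\text{for all }\sigma\in\Theta,$$
while a single minimax estimator $\delta^*$ satisfies
$$R(\delta^*,\sigma)\le\Psi(\sigma)+C\{1+\Psi(\sigma)^{1/3}\}\qquad\text{for all }\sigma\in\Theta .$$
These are finite sample inequalities, and the competitors need not be equivariant or unbiased. The error terms are negligible relative to the minimax risk when $p^2/n_i\to\infty$. We also prove that this condition is necessary for uniform optimality among estimators with at most twice the minimax risk. To our knowledge, no pointwise optimal risk function has previously been found for this problem.

Several of our tools come from elsewhere. The lower bound is a change of measure argument in the tradition of Bahadur (1960). It is a constrained risk inequality in the sense of Brown and Low (1996), and Merhav (2017) uses the same device for exponential moments of squared error. The closest optimality principle is that of Van Parys et al. (2021), who find a uniformly least conservative predictor on a finite sample space under a large deviation constraint. Our dominance proof starts from the integral expression of the risk difference of Kubokawa (1994). It combines this with code length penalties (Barron and Cover, 1991) and with exponential statistics of the kind used as e-values (Grünwald et al., 2024).

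Section 2 treats known locations and ends with a numerical comparison. Section 3 treats unknown locations, and Section 4 concludes. The letter $C$ denotes absolute constants.

## 2. Optimal estimation when the location parameters are known

Take $\mu_j=0$. The sample totals $S_j\sim \mathrm{Gamma}(n_j,\sigma_j)$ are independent and sufficient. Keep the notation $m_j,\rho_j$, and write $m=m_i$. The best scale equivariant estimator (BSEE) and its constant risk are
$$\delta_0=cS_i,\qquad c=\frac{1-e^{-p/m}}{p},\qquad R_0=p-m(1-e^{-p/m})=m\lambda(-p/m).$$
**We assume $p\ge-m$ throughout this section.** Since $\lambda$ is convex and $\lambda(x)/x^2$ is increasing,
$$e^{-1}\min(|p|,p^2/m)\le R_0\le\min(|p|,p^2/m). \tag{2.1}$$
In particular, $R_0\to\infty$ if and only if $p^2/n_i\to\infty$.

To treat both signs of $p$ together, set
$$J=\{1,\dots,i\},\ \ \langle x\rangle=\max(x,0)\quad\text{if }p>0;\qquad J=\{i,\dots,k\},\ \ \langle x\rangle=\min(x,0)\quad\text{if }p<0.$$
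Sums and products over $j$ run over $J$. By monotonicity there is a unique $t>0$ with $\sum m_j\langle\log(\rho_j/t)\rangle=p$. This equation has the form of reverse water-filling (Cover and Thomas, 2006, Chapter 10). Define
$$u_j^*=\langle\log(\rho_j/t)\rangle,\qquad \Psi(\sigma)=p-\sum m_j\langle\rho_j-t\rangle . \tag{2.2}$$
Let $J^*=\{j:u_j^*\ne0\}$ and $U=|u_i^*|=|\log t|$. Then $0<U\le|p|/m$. Thus $t<1$ if $p>0$, and $t\le e$ if $p<0$.

Call $u=(u_j)_{j\in J}$ an *allocation* if $pu_j\ge0$ and $|u_j|\le|u_i|$ for all $j$. For an allocation put
$$\ell(u)=p-\sum m_ju_j,\qquad L_u(s)=\sum(1-e^{-u_j})s_j,\qquad H(u,\sigma)=p-\sum m_j\rho_j(1-e^{-u_j}).$$
The vector $u^*$ is an allocation with $\ell(u^*)=0$ and $H(u^*,\sigma)=\Psi(\sigma)$.

**Lemma 2.1.** *Let $u$ be an allocation that vanishes outside $J^*$ and has $\ell(u)=0$.*

*(i) $H(u,\sigma)-\Psi(\sigma)=t\sum m_j\lambda(u_j^*-u_j)$.*

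*(ii) If $0\le l<|p|$, then $u'=(1-l/p)u$ is an allocation with $\ell(u')=l$ and $H(u',\sigma)\le H(u,\sigma)+\kappa l$. Here $\kappa=1$ for $p>0$ and $\kappa=e^3$ for $p<0$.*

*(iii) $\frac14|p|\min(U,1)\le\Psi(\sigma)\le R_0$. Moreover, $\Psi(\sigma)=R_0$ if and only if $|\log\rho_j|\ge|p|/m$ for all $j\in J\setminus\{i\}$.*

**Proof.** (i) On $J^*$ we have $\rho_j=te^{u_j^*}$, so the difference equals $t\sum m_j(e^{u_j^*-u_j}-1)$. Now use $\sum m_j(u_j^*-u_j)=0$.

(ii) The numbers $m_j(u_j-u_j')$ are nonnegative and sum to $l$. Hence
$$H(u',\sigma)-H(u,\sigma)\le l\max_{j\in J^*}\rho_je^{-u_j'}.$$
The maximum is at most $1$ if $p>0$. If $p<0$, then $\rho_j\le t\le e$ on $J^*$ and $|u'_j|\le|u_i'|\le2|p|/m\le2$.

(iii) The upper bound and its equality case follow from (i) with $u_i=p/m$ and all other coordinates zero. For the lower bound let $N(h)=\sum m_j1\{|\log\rho_j|\le h\}$. Then
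$$|p|=\int_0^UN(h)\,dh,\qquad \Psi(\sigma)=\int_0^UN(h)\,\big|1-e^{-h\,\mathrm{sgn}\,p}\big|\,dh. \tag{2.3}$$
The second factor in the last integral is at least $1-e^{-h}$, which is increasing and concave. Since $N$ is nondecreasing, Chebyshev's integral inequality gives $\Psi\ge|p|(1-e^{-U})/2\ge|p|\min(U,1)/4$. $\square$

### 2.1 A lower bound for the risk of an arbitrary estimator

Let $\delta$ have maximum risk $K<\infty$ on $\Theta$. It is integrable, because $\lambda(x)\ge|x|-1$. With $A(\sigma)=E_\sigma e^{p(\delta/\sigma_i-1)}$ we have
$$R(\delta,\sigma)=A(\sigma)-1+p-pE_\sigma\delta/\sigma_i. \tag{2.4}$$
Jensen's inequality gives $R\ge A-1-\log A\ge A/2-1$, and so $A(\sigma)\le2K+2$. Let $D$ denote Kullback–Leibler divergence. A second use of Jensen's inequality shows that, for a $P$-integrable variable $Z$,
$$E_PZ\le D(P\|Q)+\log E_Qe^Z. \tag{2.5}$$

Given $\sigma\in\Theta$, put $\sigma_j'=\sigma_je^{-u_j^*}$ for $j\in J$ and $\sigma_j'=\sigma_j$ otherwise. On $J$ this equals $\min(\sigma_j,t\sigma_i)$ if $p>0$, and $\max(\sigma_j,t\sigma_i)$ if $p<0$. Hence $\sigma'\in\Theta$ and $\sigma_i'=t\sigma_i$. Since $D(P_\sigma\|P_{\sigma'})=\sum n_j\lambda(u_j^*)\le\sum m_j\lambda(u_j^*)$,
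$$t\{p+D(P_\sigma\|P_{\sigma'})\}\le t\sum m_j(e^{u_j^*}-1)=p-\Psi(\sigma). \tag{2.6}$$
Apply (2.5) with $P=P_\sigma$, $Q=P_{\sigma'}$ and $Z=p(\delta/\sigma'_i-1)$. By (2.6),
$$pE_\sigma\delta/\sigma_i\le p-\Psi(\sigma)+t\log A(\sigma').$$
Substitution in (2.4) proves the following result.

**Theorem 2.2.** *Every estimator $\delta$ with maximum risk $K<\infty$ on $\Theta$ satisfies*
$$R(\delta,\sigma)\ge\Psi(\sigma)-1-t\log(2K+2)\qquad\text{for all }\sigma\in\Theta,$$
*where $t<1$ if $p>0$ and $t\le e$ if $p<0$.*

Thus an estimator can go substantially below $\Psi$ at one point only by having exponentially large risk at another.

### 2.2 Improving upon the best scale equivariant estimator

The statistic $L_{u^*}(S)/p$ is suited to the point $\sigma$, but $u^*$ is unknown. The next theorem allows many allocations to be used at once without the risk ever exceeding $R_0$.

**Theorem 2.3.** *Let $\mathcal U$ be a finite set of allocations such that $\ell(u)\le|p|$ on $\mathcal U$ and*
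$$\sum_{u\in\mathcal U}e^{-\ell(u)}\le1. \tag{2.7}$$
*Let $\mathcal W$ be a nonempty compact set of allocations, each coordinatewise at most some member of $\mathcal U$. Define*
$$G(s)=\max_{v\in\mathcal W}L_v(s),\qquad \delta_{\mathcal W}=p^{-1}\max\{pcS_i,\ G(S)\}.$$
*Then for all $\sigma\in\Theta$,*
$$R(\delta_{\mathcal W},\sigma)\le R_0\qquad\text{and}\qquad R(\delta_{\mathcal W},\sigma)\le\min_{v\in\mathcal W}H(v,\sigma)+\kappa',$$
*where $\kappa'=2$ for $p>0$ and $\kappa'=11$ for $p<0$. The first inequality is strict if (2.7) is strict and $\delta_{\mathcal W}\ne\delta_0$ with positive probability.*

**Proof.** By equivariance take $\sigma_i=1$. Write $\tau_j=1/\sigma_j$ and $F_y=\{s:G(s)>ys_i\}$. Integrating the derivative of $y\mapsto\lambda(yS_i-p)$ gives
$$R(\delta_{\mathcal W},\sigma)-R_0=\int_{pc}^\infty E\big[S_i(e^{yS_i-p}-1)1_{F_y}(S)\big]\,dy. \tag{2.8}$$
The interchange of integrals is valid because the subtracted term has the finite integral $E(G(S)-pcS_i)_+$.

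On $F_y$ we have $e^{ys_i}\le e^{G(s)}\le\sum_{u\in\mathcal U}e^{L_u(s)}$. By (2.7) and (2.8), the first inequality and its strict form will follow from
$$E\big[S_ie^{L_u(S)-p}1_{F_y}(S)\big]\le e^{-\ell(u)}E\big[S_i1_{F_y}(S)\big],\qquad u\in\mathcal U. \tag{2.9}$$

Apart from the gamma normalizing constants, the left side of (2.9) is
$$\int_{F_y}\exp\Big\{L_u(s)-p-\sum\tau_js_j\Big\}\prod s_j^{m_j-1}\,ds .$$
Substitute $s_j=e^{u_j}z_j$. The powers, the Jacobian and $e^{-p}$ together produce the factor $e^{-\ell(u)}$. Both $\tau_j-1$ and $e^{u_j}-1$ have the sign of $p$ or vanish, so
$$L_u(s)-\sum\tau_js_j=-\sum\tau_jz_j-\sum(\tau_j-1)(e^{u_j}-1)z_j\le-\sum\tau_jz_j .$$
For any allocation $v$ we also have $(1-e^{-v_j})(e^{u_j-u_i}-1)\le0$, and therefore $L_v(s)/s_i\le L_v(z)/z_i$. Thus $s\in F_y$ implies $z\in F_y$. This proves (2.9).

For the second inequality, note that $\rho_j(1-e^{-u_j})\le1-e^{-u_j}$ for either sign of $p$. The gamma moment generating function then gives $Ee^{L_u(S)-p}\le e^{-\ell(u)-u_i}$. Hence, for $\delta_{\mathcal W}$,
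$$A(\sigma)\le e^{-p/m}+\max_{u\in\mathcal U}e^{-u_i}\le\kappa'.$$
For $p<0$ we have used $m|u_i|\le|p|+\ell(u)\le2m$. Finally, for $v\in\mathcal W$,
$$p-pE\delta_{\mathcal W}\le p-EL_v(S)=H(v,\sigma)+1-e^{-v_i}.$$
The result follows from (2.4). $\square$

For $p>0$ and $i\ge2$, the improved BSEE of Kayal and Patra (2023) is the case of the single allocation with all $u_j=p/(n_1+\dots+n_k+1)$. The choice $\mathcal U=\mathcal W=\{u^*\}$ shows that, for each given $\sigma$, some estimator with maximum risk at most $R_0$ has risk at most $\Psi(\sigma)+\kappa'$ at that point. For moderate $k$, the following simple estimator comes close at all points together.

**Corollary 2.4.** *Suppose that $\Lambda=|J|\{1+\log(2|p|+1)\}<|p|$. Let $(\hat\sigma_j)_{j\in J}$ be the nondecreasing isotonic regression of $(S_j/m_j)_{j\in J}$ with weights $m_j$. Let $\hat t$ solve $\sum m_j\langle\log(\hat\sigma_j/\hat t)\rangle=p-\Lambda$, and put*
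$$\hat\delta=p^{-1}\max\Big\{pcS_i,\ \sum m_j\langle\hat\sigma_j-\hat t\rangle\Big\}.$$
*Then $R(\hat\delta,\sigma)\le\min\{R_0,\ \Psi(\sigma)+\kappa\Lambda+\kappa'\}$ for all $\sigma\in\Theta$.*

**Proof.** Let $\mathcal W$ consist of the allocations $v$ that are nondecreasing in $j$ and have $\ell(v)=\Lambda$.

We first identify $G$. For nondecreasing $w$, isotonic regression satisfies $\sum w_jS_j\le\sum w_jm_j\hat\sigma_j$, with equality when $w_j$ is a function of $\hat\sigma_j$ (Barlow et al., 1972, Chapter 1). The number $\hat v_j=\langle\log(\hat\sigma_j/\hat t)\rangle$ maximizes $\hat\sigma_j(1-e^{-x})-\hat tx$ subject to $px\ge0$, and $\hat v\in\mathcal W$. Since $\sum m_jv_j$ is constant on $\mathcal W$, it follows that
$$G(S)=L_{\hat v}(S)=\sum m_j\langle\hat\sigma_j-\hat t\rangle .$$

Next we construct $\mathcal U$. For $v\in\mathcal W$ let $r_j=\lceil m_jv_j\rceil/m_j$. If $p>0$, put $u_j=\min(r_j,r_i)$. If $p<0$, put $u_i=\min_jr_j$ and $u_j=r_j$ for $j\neq i$. In both cases $u$ is an allocation determined by $r$, and $v\le u\le r$. Hence $\Lambda-|J|\le\ell(u)\le\Lambda$. There are at most $(2|p|+1)^{|J|}$ possible vectors $r$, so these $u$ satisfy (2.7).

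Now apply Theorem 2.3 with $v=(1-\Lambda/p)u^*$, and use Lemma 2.1(ii). $\square$

### 2.3 Attaining the lower bound for any number of populations

The penalty $\Lambda$ grows linearly in $|J|$. To remove this dependence we approximate $u^*$ by members of a small family of monotone functions.

For an integer $M\ge1$, let $\Phi_M$ consist of the probability densities on $(0,\infty)$ of the form
$$\varphi(x)=\sum_{r=1}^M\frac{2r-1}{M^2}\,1\{x\le x_r\}+\beta\,1\{x\le x_0\},$$
where $\beta\ge0$, $x_0\in\{1,\dots,M^2\}$ and $x_1\ge\dots\ge x_M\ge0$. We require that, whenever a cell $[l/M,(l+1)/M)$, $l=0,1,\dots$, contains exactly $g$ of the points $x_1,\dots,x_M$, these points are multiples of $1/(gM)$.

The next lemma is an explicit half-line version of the classical entropy bound for monotone functions (Birman and Solomjak, 1967).

**Lemma 2.5.** *The set $\Phi_M$ has at most $e^{7M}$ elements. Let $f$ be a nonincreasing probability density on $(0,\infty)$ with $f\le1$ and $\{f>0\}=(0,X]$. Then some $\varphi\in\Phi_M$ vanishes on $(X,\infty)$ and satisfies $\|f-\varphi\|_2^2\le48/M^2$.*

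**Proof.** *Counting.* Put $y_r=\lfloor Mx_r\rfloor$ and $z_r=y_r-y_{r+1}$ for $1\le r\le M$, with $y_{M+1}=0$. The $z_r$ are nonnegative integers, and
$$\sum_r r^2z_r=\sum_r(2r-1)y_r\le M^3.$$
The disjoint cubes $z+[0,1)^M$ lie in the simplex $\{z\ge0:\sum_r r^2z_r\le2M^3\}$, whose volume is $(2M^3)^M/(M!)^3\le(2e^3)^M$. This bounds the number of vectors $y$.

Given $y$, a cell with $g$ points allows $\binom{2g-1}{g}\le4^g$ placements. There are $M^2\le e^M$ choices of $x_0$, and $\beta$ is then determined. The total is at most $(8e^4)^M\le e^{7M}$.

*Approximation.* Let $f_1=\lfloor M\sqrt f\rfloor^2/M^2$. Then $0\le f-f_1\le2\sqrt f/M$, so $\|f-f_1\|_2\le2/M$. Almost everywhere,
$$f_1(x)=\sum_{r=1}^M(2r-1)M^{-2}1\{x\le\xi_r\}$$
for some $\xi_1\ge\dots\ge\xi_M\ge0$.

In each cell containing $g$ of the $\xi_r$, round them down to multiples of $1/(gM)$. This preserves their cells and their order. Call the new points $x_r$ and the resulting function $f_2$. On a subcell of length $1/(gM)$ containing $g'$ of the $\xi_r$, we have $0\le f_1-f_2\le2g'/M$ almost everywhere. The whole cell therefore contributes at most $4g/M^3$ to $\|f_1-f_2\|_2^2$. Summing over cells gives $\|f_1-f_2\|_2\le 2/M$, and hence $\|f-f_2\|_2\le4/M$.

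It remains to restore the missing mass $\Delta=\int(f-f_2)$. By the Cauchy–Schwarz inequality, $\Delta\le\min(1,4\sqrt X/M)$. Since $X\ge1$, we may take $x_0=\min(\lfloor X\rfloor,M^2)\ge\min(X,M^2)/2$ and $\beta=\Delta/x_0$. The added term has squared norm $\Delta^2/x_0\le32/M^2$. Both this term and $f-f_2$ are nonnegative, so $\|f-\varphi\|_2^2\le(16+32)/M^2$. $\square$

We now define the estimator. List $J$ in order of distance from $i$, and assign to its elements consecutive intervals $I_j$ of lengths $m_j$, starting with $I_i=(0,m]$. For $a=1,\dots,\lceil p^2\rceil$ put
$$M_a=\big\lceil\min(a,|p|)^{1/3}\big\rceil,\qquad l_a=7M_a+\log\{a(a+1)\},\qquad I_{aj}=(a/p^2)I_j .$$
For each $\varphi\in\Phi_{M_a}$ that vanishes outside $\bigcup_jI_{aj}$, let
$$\bar u_j=\frac p{m_j}\int_{I_{aj}}\varphi(x)\,dx. \tag{2.10}$$
Thus $\bar u_j$ is $a/p$ times the average of $\varphi$ over $I_{aj}$. Since $\varphi$ is a nonincreasing density, $\bar u$ is an allocation with $\ell(\bar u)=0$.

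Let $\mathcal U^*$ be the set of all vectors $(1-l_a/p)\bar u$ obtained in this way with $l_a<|p|$. Define $\delta^*=\delta_{\mathcal U^*}$, with $\delta^*=\delta_0$ if $\mathcal U^*$ is empty. This estimator does not involve $\sigma$.

**Theorem 2.6.** *For all $k$, $i$, sample sizes and $p\ge-m$, and for all $\sigma\in\Theta$,*
$$R(\delta^*,\sigma)\le\min\Big[R_0,\ \Psi(\sigma)+C\{1+\Psi(\sigma)^{1/3}\}\Big].$$

**Proof.** By Lemma 2.5, the sum in (2.7) is at most $\sum_a1/\{a(a+1)\}<1$. Theorem 2.3 with $\mathcal U=\mathcal W=\mathcal U^*$ gives $R(\delta^*,\sigma)\le R_0$.

Fix $\sigma$, and put $a=\lceil|p|U\rceil\le\lceil p^2\rceil$ and $B=|p|\min(U,1)$. By Lemma 2.1(iii), $B\le4\Psi(\sigma)$. Considering $U\le1$ and $U>1$ separately, we find
$$B\le\min(a,|p|)\le B+1,\qquad \frac a{\max(1,U)}\le B+1,\qquad a\le B^2+2. \tag{2.11}$$
In particular, $M_a\ge\max(1,B^{1/3})$ and $l_a\le C(1+B^{1/3})$. If $l_a\ge|p|$, then $R_0\le l_a$ by (2.1), and we are done. So assume $l_a<|p|$.

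Let $f=pu_j^*/a$ on $I_{aj}$, and $f=0$ elsewhere. This is a nonincreasing density bounded by $1$. Choose $\varphi\in\Phi_{M_a}$ by Lemma 2.5, and form $\bar u$ by (2.10). Then $\bar u$ vanishes outside $J^*$, and Jensen's inequality on each $I_{aj}$ gives
$$\sum m_j(u_j^*-\bar u_j)^2\le a\|f-\varphi\|_2^2\le48a/M_a^2 .$$

Write $x=u_j^*-\bar u_j$, and recall that $\lambda(x)/x^2$ is increasing. If $p>0$, then $x\le U$ and
$$t\lambda(x)\le x^2e^{-U}\lambda(U)/U^2\le x^2\min(1/2,U^{-2}).$$
If $p<0$, then $U\le1$ and $x\le|\bar u_i|\le1$, so $t\lambda(x)\le e(e-2)x^2$. In both cases $t\lambda(x)\le2x^2/\max(1,U)$. Lemma 2.1(i) and (2.11) now yield
$$H(\bar u,\sigma)-\Psi(\sigma)\le96(B+1)/M_a^2\le96(B^{1/3}+1).$$
Since $(1-l_a/p)\bar u\in\mathcal U^*$, Lemma 2.1(ii) and Theorem 2.3 give
$$R(\delta^*,\sigma)\le\Psi(\sigma)+96(B^{1/3}+1)+\kappa l_a+\kappa'.$$
This is the required bound. $\square$

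Theorems 2.2 and 2.6 together compare $\delta^*$ directly with every competitor.

**Corollary 2.7.** *If $\delta$ is any estimator with maximum risk $K<\infty$, then for all $\sigma\in\Theta$,*
$$R(\delta^*,\sigma)\le R(\delta,\sigma)+C\big\{R(\delta,\sigma)^{1/3}+\log(K+2)\big\}.$$

### 2.4 Sharpness of the results

Let $\mathcal D$ be the class of estimators with maximum risk at most $2R_0$. It contains every improvement upon the BSEE. The quantity
$$\Gamma=\frac1{R_0}\inf_\delta\sup_{\sigma\in\Theta}\Big\{R(\delta,\sigma)-\inf_{\delta'\in\mathcal D}R(\delta',\sigma)\Big\}$$
measures how close a single estimator can come to being best at every point. Along a sequence of problems, we say that an *asymptotically uniformly best* estimator exists if $\Gamma\to0$. All of $k$, $i$, $p$ and the sample sizes may vary along the sequence.

**Theorem 2.8.** *The minimax risk on $\Theta$ is $R_0$, so $\delta^*$ and $\hat\delta$ are minimax. Further, $\Gamma\to0$ if and only if $p^2/n_i\to\infty$. If $R_0\ge1$, then $\Gamma\le CR_0^{-2/3}$, and $\delta^*$ achieves this bound.*

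**Proof.** The last assertion follows from Theorems 2.2 and 2.6 and $\Psi\le R_0$. By (2.1), it gives the sufficiency of $p^2/n_i\to\infty$.

*Minimaxity.* This is a known type of result (Marchand and Strawderman, 2012), but (2.5) gives a short direct proof. Let $q=e^{p/m}$. Choose points $\sigma^{(r)}\in\Theta$, $r=0,\dots,T$, that differ only in the coordinate $\sigma_i^{(r)}=q^r$. For an estimator $\delta$ with maximum risk $K<\infty$, put $\alpha_r=qA(\sigma^{(r)})$. We have $D(P_{\sigma^{(r)}}\|P_{\sigma^{(r-1)}})=n_i\lambda(p/m)$, so (2.4) and (2.5) give
$$q\{R(\delta,\sigma^{(r)})-R_0\}\ge\alpha_r-1-\log\alpha_{r-1}\ge\alpha_r-\alpha_{r-1}.$$
Summing over $r=1,\dots,T$ yields $K\ge R_0-(2K+2)/T$. Let $T\to\infty$.

*Necessity.* We use the classical device of Hodges. Suppose that $p^2/n_i$ is bounded along a subsequence. Passing to a further subsequence, we may assume that either $n_i$ is constant and $p$ converges, or $n_i\to\infty$ and $p/\sqrt m$ converges to some $b$.

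Fix $\sigma^0\in\Theta$, and choose the unit so that $\sigma_i^0=1$. Put $\eta=m^{-1/2}$. Let $\delta_H=1$ when $1\le\delta_0\le1+\eta$, and let $\delta_H=\delta_0$ otherwise. Then $\delta_H$ lies between $\delta_0/(1+\eta)$ and $\delta_0$. By convexity, its risk is everywhere at most $R_0+R_1$, where $R_1$ is the constant risk of $\delta_0/(1+\eta)$. Its risk at $\sigma^0$ is $R_0-R_2$, where
$$R_2=E_{\sigma^0}\big[\lambda(p(\delta_0-1))\,1\{1\le\delta_0\le1+\eta\}\big].$$

In the first case $c$ has a positive limit and $pc$ has a limit below $1$. In the second case $\sqrt m(\delta_0-1)$ converges under $\sigma^0$ to $N(-b/2,1)$, with convergence of moment generating functions. In either case the bound $\lambda(x)\le x^2(1+e^x)/2$ gives uniform integrability. Hence each of $R_0,R_1,R_2$, divided by $p^2/m$, has a finite positive limit.

There is therefore a fixed $\gamma\in(0,1)$, not depending on $\sigma^0$, such that eventually $\gamma R_1\le R_0$ and $R_2\ge\gamma R_0$. By convexity, $(1-\gamma)\delta_0+\gamma\delta_H$ belongs to $\mathcal D$ and has risk at most $(1-\gamma^2)R_0$ at $\sigma^0$. The point $\sigma^0$ was arbitrary, and every estimator has maximum risk at least $R_0$. Thus $\Gamma\ge\gamma^2$ eventually along the subsequence. $\square$

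The exponent in Theorem 2.6 is also best possible, even for equal sample sizes.

**Theorem 2.9.** *Let $\nu\ge2$ be an integer, and take $k=i=2\nu-1$, all $n_j=16\nu^2$ and $p=16\nu^3+1$. For every estimator $\delta$ with maximum risk $K<\infty$ there is $\sigma\in\Theta$ such that*
$$R(\delta,\sigma)\ge\Psi(\sigma)+R_0^{1/3}/40-2-\log(2K+2).$$
*Consequently $\Gamma$ is of exact order $R_0^{-2/3}$ as $\nu\to\infty$.*

**Proof.** We use the redundancy–capacity argument of information theory (Cover and Thomas, 2006, Chapter 13). Write $n=16\nu^2$ and $\eta=1/(2\nu)$. For $\xi\in\{0,1\}^{\nu-1}$ define
$$u_{2r-1}=r/\nu-\xi_r\eta,\qquad u_{2r}=r/\nu+\xi_r\eta\quad(1\le r<\nu),\qquad u_k=1,$$
and let $\sigma_j^\xi=e^{u_j-1}$. The $u_j$ are positive and nondecreasing, and $\sum m_ju_j=n\nu+1=p$. Thus $\sigma^\xi\in\Theta$, $u^*=u$ and $t=e^{-1}$. The point $\sigma'$ of Section 2.1 equals $(e^{-1},\dots,e^{-1})$ for every $\xi$.

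Let $P_\xi$ be the law of $S$ at $\sigma^\xi$, let $\bar P$ be the uniform mixture of these laws, and let $\mathcal I$ be the average of $D(P_\xi\|\bar P)$. Then $D(\bar P\|P_{\sigma'})$ equals the average of $D(P_\xi\|P_{\sigma'})$ minus $\mathcal I$. Apply (2.5) with $P=\bar P$, and average (2.4) and (2.6) over $\xi$. This shows that the average of $R(\delta,\sigma^\xi)-\Psi(\sigma^\xi)$ is at least
$$\mathcal I/e-1-\log(2K+2).$$

Both $P_\xi$ and $\bar P$ factorize over $S_k$ and the pairs $(S_{2r-1},S_{2r})$. Let $f_0,f_1$ be the two possible densities of a pair. Since $\log(1+x)\le\sqrt x$,
$$D\Big(f_0\,\Big\|\,\frac{f_0+f_1}2\Big)\ge\log2-\int\sqrt{f_0f_1},$$
and likewise for $f_1$. Here
$$\int\sqrt{f_0f_1}=\cosh(\eta/2)^{-2n}\le(1+1/n)^{-n}\le\tfrac12 .$$
Hence $\mathcal I/e\ge0.07(\nu-1)\ge p^{1/3}/40-1$. Since $R_0\le p$, the first assertion follows.

For the second, note that $R_0\to\infty$ by (2.1). By Theorem 2.3 with $\mathcal U=\mathcal W=\{u^*\}$, we have $\inf_{\mathcal D}R(\cdot,\sigma)\le\Psi(\sigma)+2$ for every $\sigma$. So every $\delta\in\mathcal D$ exceeds this infimum somewhere by at least $R_0^{1/3}/40-4-\log(4R_0+2)$. Every $\delta\notin\mathcal D$ exceeds it somewhere by more than $R_0$. Theorem 2.8 supplies the matching upper bound. $\square$

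### 2.5 A numerical study

We compare $\delta^*$ with the improved BSEE $\delta_{KP}$ of Kayal and Patra (2023) for $i=k$ and $p>0$. The criterion is the percentage relative risk improvement over the BSEE, $\mathrm{PRRI}=100(1-R/R_0)$. All values below come from formulas; no simulation is involved.

Fix $k$. Let all $n_j=n$, with $p^2/n\to\infty$ and $p/n\to0$, and let $\log(\sigma_k/\sigma_j)=x_jp/n$ for fixed $x_j$. By (2.3) and Theorems 2.2 and 2.6,
$$R(\delta^*,\sigma)/R_0\to\sum(y^2-x_j^2)_+,\qquad\text{where }\sum(y-x_j)_+=1 .$$

The statistic $p\delta_{KP}/\sigma_k$ is the maximum of two linear forms, each with standard deviation at most $p/\sqrt n=O(R_0^{1/2})$. By (2.4) and Theorem 2.3, the risk of $\delta_{KP}$ is $\min\{R_0,H(u,\sigma)\}+O(R_0^{1/2})$, where all $u_j=p/(kn+1)$. Therefore
$$R(\delta_{KP},\sigma)/R_0\to\min\Big\{1,\ \Big(1+2\sum x_j\Big)\Big/k\Big\}.$$

**Table 1.** Limiting PRRI. No estimator in $\mathcal D$ can exceed the last column in the limit.

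| $k$ | $(x_1,\dots,x_{k-1})$ | $\delta_{KP}$ | $\delta^*$ |
|---|---|---|---|
| 2 | 0 | 50.0 | 50.0 |
| 2 | 0.25 | 25.0 | 28.1 |
| 2 | 0.5 | 0 | 12.5 |
| 2 | 1 | 0 | 0 |
| 3 | (1, 0) | 0 | 50.0 |
| 5 | (0.4, 0.3, 0.2, 0.1) | 40.0 | 50.0 |
| 5 | (0.8, 0.6, 0.4, 0.2) | 0 | 34.7 |
| 5 | (2, 0, 0, 0) | 0 | 75.0 |

The table and the formula for $\Psi$ lead to three observations.

1. Truncation is optimal when all the scales are equal. However, one poor early stage can remove its entire gain while most of the attainable gain remains.
2. Kayal and Patra observed in their simulations that the improvement disappears once the scales are far enough apart. Lemma 2.1(iii) and Theorem 2.2 give a distance beyond which this happens, to first order, for every minimax estimator: $\sigma_{i-1}/\sigma_i\le e^{-p/(n_i+1)}$.
3. Only one side of the ordering matters to first order. For $p>0$ it is the earlier stages, and for $p<0$ the later ones.

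## 3. Optimal estimation when the location parameters are unknown

Now let the $\mu_j$ be unknown and all $n_j\ge2$. Let $X_{j(1)}$ be the minimum of the $j$-th sample, and let $T_j$ be the sum of the excesses over that minimum. These statistics are independent and jointly sufficient. Here $T_j\sim\mathrm{Gamma}(n_j-1,\sigma_j)$, and $X_{j(1)}-\mu_j$ is exponential with mean $\sigma_j/n_j$.

In every definition of Section 2, replace $S_j$ by $T_j$ and $n_j$ by $n_j-1$. Then $\delta_0$ becomes the best affine equivariant estimator, and the standing assumption becomes $p\ge-n_i$. The upper bounds carry over at once. The lower bound needs a further argument, because a competitor may also use the minima.

**Theorem 3.1.** *With these replacements, Theorem 2.3, Corollary 2.4 and Theorem 2.6 hold for all $\mu\in\mathbb R^k$. Let $\delta$ be any estimator with maximum risk $K<\infty$ on $\mathbb R^k\times\Theta$.*

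*(i) If $p>0$, then for every $(\mu,\sigma)$,*
$$R(\delta;\mu,\sigma)\ge\Psi(\sigma)-1-\log(2K+2).$$

*(ii) If $-n_i\le p<0$, then for every $\sigma$,*
$$\sup_\mu R(\delta;\mu,\sigma)\ge\Psi(\sigma)-1-e\log(2K+2).$$

**Proof.** The first assertion is Section 2 applied to the $T_j$. For the lower bounds, we use the identity
$$\frac1{1+bs}=\frac1{1+b's}\Big\{\frac{b'}b+\Big(1-\frac{b'}b\Big)\frac1{1+bs}\Big\},\qquad 0<b'\le b .$$
Read as an identity of Laplace transforms, it says that an exponential law with mean $b$ is a location mixture of exponential laws with scale $b'$. Let $\sigma'$ be as in Section 2.1.

(i) Here $\sigma_j'\le\sigma_j$ for all $j$. Put $P=P_{\mu,\sigma}$. Choose a mixture $Q$ over $\mu'$ of the laws $P_{\mu',\sigma'}$ under which the minima have the same joint law as under $P$. The $T_j$ remain independent of the minima under $Q$, since their law does not involve the locations. By sufficiency,
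$$D(P\|Q)=\sum(n_j-1)\lambda(u_j^*).$$
Also $E_Qe^{p(\delta/\sigma_i'-1)}\le2K+2$, because this holds for each component of the mixture. The proof of Theorem 2.2 now applies to $P$ and $Q$.

(ii) Here $\sigma_j\le\sigma_j'$ for all $j$. Put $Q=P_{0,\sigma'}$, and choose a mixture $P$ over $\mu$ of the laws $P_{\mu,\sigma}$ under which the minima have the same law as under $Q$. The divergence is given by the same formula. The same argument, with $t\le e$, bounds from below the risk averaged over the mixing distribution, and hence its supremum over $\mu$. $\square$

**Corollary 3.2.** *With unknown locations, the inequality of Corollary 2.7 holds at every $(\mu,\sigma)$ for all estimators $\delta$ if $p>0$, and for all location invariant estimators $\delta$ if $-n_i\le p<0$.*

## 4. Conclusion

When $p^2/n_i$ is large, the function $\Psi$ in (2.2) gives, to first order, the smallest risk that a minimax estimator of an ordered exponential scale can have at each parameter point. One estimator attains it at all points together, for any number of populations, and is never worse than the best equivariant estimator. With known locations, both the cube root error term and the condition $p^2/n_i\to\infty$ are sharp.

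For mild asymmetry, such as $p=\pm0.5$ in the simulations of Kayal and Patra, the dominance statement of Theorem 2.3 still holds, but the optimality bounds are uninformative. Theorem 2.8 shows that the class $\mathcal D$ has no uniformly best member in that range. We have not settled the corresponding question for the smaller class of exactly minimax estimators, and we have not treated $p<-(n_i+1)$.
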